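# Softmax Attention Is Hard Attention in Exponentially Long Contexts: Exact Risk for the Multi-Locator Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Dohmatob [2025] showed that one softmax head can retrieve one secret token from a context that is exponentially long in the dimension $d$, and asked what happens when the label depends on several secret tokens. We determine the optimal population risk of this multi-locator problem for every target function. The networks may have any fixed number of layers and heads, arbitrary nonlinear embeddings of each token in dimension up to $d^{6/5}$, and unlimited computation between layers. In an explicit range of signal strengths, no embedding lets a head read two new secret tokens at once. Softmax attention therefore collapses to hard attention, and the optimal risk is the squared distance from the target to a class of decision trees. For the parity of $k$ secret tokens and $T$ successive heads, it converges to $\mathbb P(\mathrm{Bin}(k-1,1/2)\ge T)$. In short contexts, by contrast, one head solves every target. The main tool is an inverse Littlewood–Offord theorem for arbitrary low-rank scores.

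## 1 Introduction

A softmax head can blend many tokens, while a hard attention head returns only one. For this reason, limitations of hard attention usually say little about softmax. We show that a long enough context removes the difference.

The starting point is single-location regression [Marion et al., 2025], where the label depends on one token, the *needle*, hidden among $L$ distractors. Dohmatob [2025] analyzed a softmax head on this task for $L=e^{\alpha d}$ through the random energy model. That paper ends by proposing the *multi-locator* problem, in which several needles must be combined, with sparse parity as the motivating example.

With several needles, a head has two jobs. Its scores must separate the needles from exponentially many distractors, and they must be nearly equal across the needles. Linear scores cannot do both, because they amplify the noise in the needles. One might expect a nonlinear embedding to remove this noise. We prove that no embedding of comparable dimension can.

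**Main Contributions.**

- *Collapse to Hard Attention.* On random contexts, every softmax network in our class is simulated by a hard-attention decision tree with the same numbers of layers and heads (Theorem 1(A)).
- *Exact Risk for Every Target.* The optimal risk has a closed combinatorial form (Theorem 1(B)). It gives the exact risk for sparse parity, the exact number of layers needed for every Boolean function, and an unbounded advantage of depth over width (Corollary 1).
- *Anti-Concentration Without Structure.* If an inner product of independent vectors in $\mathbb R^r$ is small with constant probability, then it is uniformly controlled on a product set of probability $\exp(-\tilde O(r^{4/5}))$ (Theorem 2). The vectors need only be bounded.

## 2 Related Work

Duranthon et al. [2025] and Sagitova et al. [2026] study softmax heads on single-location tasks. Barnfield et al. [2025] allow several informative tokens that all carry one signal. These works analyze particular parametrizations, whereas we optimize over all embeddings.

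Lower bounds for softmax attention usually treat one layer. They restrict either the number of bits it outputs or the form of the readout [Sanford et al., 2023; Hsu and Xu, 2026; Rajaraman et al., 2026]. Here the value dimension and the readout are unrestricted, and layers are adaptive.

Hard attention is much better understood [Hahn, 2020], and softmax can simulate it [Yang et al., 2024]. The work closest to our answer is Barceló et al. [2025]. They characterize hard attention by the decision trees of Section 3.2, and connect these to the rank of Ehrenfeucht and Haussler [1989]. The combinatorial model is theirs. Our contribution is that softmax obeys it too.

Theorem 2 is related to a conjecture of Lovett [2016] on zero submatrices of low-rank matrices. Singer and Sudan [2022] obtain an exponent linear in the rank, which is too weak for our purpose. Hunter et al. [2024] obtain a square root for nonnegative matrices with no entries in $(0,1)$. Attention scores are signed, and we must handle entries that are small without being zero.

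Our proof borrows several ideas:

- sums of independent copies, from approximate duality [Ben-Sasson et al., 2014];
- covering the directions with poor anti-concentration [Rudelson and Vershynin, 2008];
- tilting a measure to control its covariance determinant [Klartag, 2006];
- posterior covariances in central limit theorems [Eldan et al., 2020].

## 3 Preliminaries

### 3.1 Problem Setup

**Data Distribution.** Fix $c\in(0,1)$ and a target $g:\{\pm1\}^k\to[-1,1]$. The context has $k$ segments of length $L$. For $j\in[k]$ and $\ell\in[L]$, draw the following variables, independently given $q$:

$$
\begin{aligned}
&\text{(Marker)} && q\sim\mathcal N(0,I_d),\\
&\text{(Distractors)} && x_{j\ell}\sim\mathcal N(0,I_d),\quad s_{j\ell}\sim\mathrm{Unif}\{\pm1\},\\
&\text{(Secret Indices)} && \ell_j\sim\mathrm{Unif}([L]),\\
&\text{(Needles)} && x_j^*\sim\mathcal N(cq,(1-c^2)I_d),\quad z_j\sim\mathrm{Unif}\{\pm1\}.
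\end{aligned}
$$

The needle $(x_j^*,z_j)$ replaces the distractor at position $(j,\ell_j)$. The network receives the resulting context and $q$, and must predict $y=g(z_1,\dots,z_k)$.

For $k=1$ and $q=\sqrt d\,u_*$, this is the task of Dohmatob [2025] with the sign link, the value being stored in an extra coordinate. We supply the marker as an input because an arbitrary embedding could hard-wire a fixed one.

As in that paper, we work in the regime

$$d,L\to\infty,\qquad \log(L)/d\to\alpha\in(0,\infty). \tag{1}$$

Write $\hat x=x/\|x\|$. The cosine $\langle\hat q,\hat x\rangle$ tends to $c$ for a needle. Its maximum over the distractors tends to $c_0:=\sqrt{1-e^{-2\alpha}}$.

**Condition 1.** $c_0<c<(1+c_0)/2$.

The first inequality says that the needles can be located. The second holds automatically when $c\le1/2$.

**Networks.** A network has $T$ layers of $H$ heads. Each head has a key map $\phi$ into the unit ball of $\mathbb R^r$, and a value map $\chi$ into the unit ball of a Euclidean space of any finite dimension. Both are arbitrary measurable functions of a token $e=(x,s,j,\ell)$, including its position. The head's query $w$ is an arbitrary measurable function of $q$ and of all outputs of earlier layers. Its output is

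$$\textbf{Softmax Head: }\quad \frac{\sum_e \exp\langle w,\phi(e)\rangle\,\chi(e)}{\sum_e\exp\langle w,\phi(e)\rangle}+\tau N, \tag{2}$$

where the sums run over the context. The fresh standard Gaussian vector $N$ models finite precision. The prediction $\hat y$ is any measurable function of $q$ and all the head outputs.

**Condition 2.** $r\le d^{6/5}$, $\ \|w\|\le\Lambda:=d^{\log d}$, and $\ e^{-d^{1/4}}\le\tau\le1/d$.

Thus heads may be much wider than the tokens, weights may be superpolynomial, and outputs may have about $d^{1/4}$ bits of precision.

**Risk.** Let $R^*_{T,H}(g)$ be the infimum of $\mathbb E(\hat y-y)^2$ over all networks satisfying Condition 2.

### 3.2 Priority Trees

A *literal* $(j,\sigma)\in[k]\times\{\pm1\}$ is true if $z_j=\sigma$. A *priority query* is an ordering of the $2k$ literals, and its answer is the first true literal. This is what a hard attention head returns.

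Let $\mathcal F_{T,H}$ be the class of real functions of $z$ computable from $T$ adaptive rounds of $H$ priority queries each.

A decision tree has *rank* at most $T$ if it is a leaf, or if $T\ge1$ and its two subtrees have ranks at most $T$ and $T-1$, in either order. A priority query amounts to a chain of tests, each with one outcome that leaves the chain. Hence $\mathcal F_{T,1}$ consists of the functions computed by trees of rank at most $T$ [Barceló et al., 2025].

## 4 Exact Risk of Softmax Networks

### 4.1 Main Idea: Two Needles Almost Never Tie

Consider a linear score $\langle w,x\rangle$. Overcoming $e^{\alpha d}$ distractors requires $\|w\|\gtrsim\sqrt d$. The scores of two needles then differ by order $\sqrt d$, so one weight dwarfs the other. The following result extends this conclusion to every embedding.

**Proposition 1 (No ties).** *Suppose Conditions 1 and 2 hold, and put $p=2d^{1/4}$. Fix a key map $\phi$ and a segment $j$. Let*

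$$Z_j(w)=\sum_{\ell\le L}\exp\langle w,\phi(x_{j\ell},s_{j\ell},j,\ell)\rangle,\qquad S_j(w)=\langle w,\phi(x_j^*,z_j,j,\ell_j)\rangle.$$

*Let $w$ and $\theta$ be functions of $q$, the distractors, the other needles and their indices, and independent randomness. Assume $\|w\|\le\Lambda$, $|\theta|\le2\Lambda$ and $\theta\ge\log Z_j(w)-p$. Then, for all $d$ large enough, uniformly in $\phi,w,\theta$,*

$$\mathbb P(|S_j(w)-\theta|\le p)\le d^{-1/100}.$$

In words, a needle is unlikely to score near any prescribed level that competes with the distractors.

### 4.2 The Collapse Theorem

**Theorem 1.** *Suppose Condition 1 holds and $kTH\le d^{1/100}$. In the limit (1), the following hold for all large $d$.*

*(A) For every network satisfying Condition 2, there is a random $f\in\mathcal F_{T,H}$, independent of $z$ and defined on an extension of the probability space, such that*

$$\mathbb P(\hat y\ne f(z))\le2kTH\,d^{-1/100}.$$

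*(B) For every $g:\{\pm1\}^k\to[-1,1]$,*

$$R^*_{T,H}(g)=\min_{f\in\mathcal F_{T,H}}\mathbb E_z\big(f(z)-g(z)\big)^2+O\big(kTH\,d^{-1/100}\big). \tag{3}$$

*This value is attained, up to the same error, with keys of dimension $d+2k$.*

*Proof Sketch.* We run the network while recording which needles it has read. By Proposition 1, each head gives appreciable weight to at most one unread needle. Once everything except $z$ is fixed, the identity and bit of that needle are the answer to a priority query. Conversely, a softmax head can implement any priority query. The full proof is in Appendix D. ∎

**Corollary 1.** *Fix $k,T,H$ and suppose Condition 1 holds.*

*(A) **Boolean targets.** $R^*_{T,1}(g)\to0$ if and only if $g$ has a decision tree of rank at most $T$.*

*(B) **Sparse parity.** For $g(z)=z_1\cdots z_k$, we have $R^*_{T,H}(g)\to0$ if and only if $TH\ge k$. Moreover,*

$$R^*_{T,1}(g)\to\mathbb P\big(\mathrm{Bin}(k-1,1/2)\ge T\big).$$

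*(C) **Depth against width.** For even $k$, there is a Boolean target that two successive heads solve, but that one layer with fewer than $k/2$ heads cannot solve.*

By (B), the limiting risk for a long parity falls from nearly one to nearly zero at depth $k/2\pm O(\sqrt k)$.

### 4.3 Where the Collapse Stops

**Proposition 2.** *Fix $k$ and suppose $c>c_0$. One head achieves vanishing risk for every target after any one of the following changes.*

*(A) The context is short: $\log L=O(\sqrt d)$ replaces (1).*

*(B) Precision $\tau=e^{-d^{0.51}}$ is allowed.*

*(C) Keys of dimension $d^2+d$ are allowed.*

*(D) The signal is very strong: $1-c<(1-c_0)/6$ replaces Condition 1.*

So the collapse is caused by the length of the context, and the restrictions on precision, dimension and signal strength cannot simply be dropped.

## 5 Anti-Concentration for Arbitrary Embeddings

Proposition 1 follows from a statement that involves neither attention nor Gaussian data. From now on, $C$ denotes an absolute constant that may change between occurrences.

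**Theorem 2.** *Let $r$ be large enough, $\log r\le b\le r^{1/10}$, $p\ge1$ and $e^{-b}\le\delta\le1$. Let $U,V$ be independent random vectors in $\mathbb R^r$ with $\|U\|\le e^b$ and $\|V\|\le1$. If $\mathbb P(|\langle U,V\rangle|\le p)\ge\delta$, then there are Borel sets $A,B$ such that*

$$\mathbb P(U\in A),\ \mathbb P(V\in B)\ \ge\ \exp\big(-Cr^{4/5}b^2\delta^{-2}\big)$$

*and*

$$\sup_{u\in A,\,v\in B}|\langle u,v\rangle|\ \le\ Cp\,r^{3/5}b^{1/2}\delta^{-5/2}.$$

*Proof Sketch.* We first tilt the law of $U$ so that revealing a little information cannot change its mean or covariance much. Sums of far fewer than $r$ copies are then close to Gaussian, even conditionally on rare events. This forces the directions in which $U$ has a large Fourier coefficient into a small number of clusters. Restricting $V$ to one cluster gives $B$. The full proof is in Appendix B. ∎

It is essential that both bounds are sublinear in $r$. If ties were common, reverse hypercontractivity would then produce exponentially many distractors scoring nearly as well as the needles. Appendix C gives this argument.

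## 6 Concluding Remarks

The exponential capacity of softmax attention is a capacity to retrieve one new item per head. In the regime studied here, combining several items is exactly a decision-tree problem, whatever the embeddings and the readout. Since (3) optimizes over all weights, it also bounds the outcome of every training procedure.

**Limitations and Future Directions.** Keys and values depend on one token at a time, so the context tokens do not attend to one another. The results are asymptotic, and the exponents are not optimized. We leave open key dimensions between $d^{6/5}$ and $d^2$, and signal strengths between Condition 1 and Proposition 2(D). We also do not show that gradient descent attains (3).

# Appendix

## A Standard Tools

Below, $G,N,N'$ are independent standard Gaussian vectors, $\hat\mu$ is the characteristic function of $\mu$, and $\|\cdot\|_*$ is the nuclear norm.

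**(F1) Reverse hypercontractivity** [Borell, 1982]. If $a,a'$ are $\varrho$-correlated standard Gaussian vectors with $|\varrho|<1$, and $f,h$ take values in $[0,1]$, then $\mathbb E f(a)h(a')\ge(\mathbb Ef\cdot\mathbb Eh)^{1/(1-|\varrho|)}$.

**(F2) Esseen's inequality** [Esseen, 1968]. If $I$ is an interval of length $1/\Omega$, then $\mathbb P(X\in I)\le(C/\Omega)\int_0^\Omega|\mathbb Ee^{i\omega X}|\,d\omega$.

**(F3) Regularization** [Lasry and Lions, 1986]. For every $\eta>0$, a bounded 1-Lipschitz function on $\mathbb R^r$ is uniformly within $C\eta$ of a smooth 1-Lipschitz function whose Hessian has operator norm at most $C/\eta$. The constant does not depend on $r$.

**(F4) Gaussian covariance identity** [Houdré et al., 1998]. For smooth $f,h$ with bounded gradients,

$$\mathrm{Cov}(f(N),h(N))=\int_0^1\mathbb E\big\langle\nabla f(N),\nabla h(uN+\sqrt{1-u^2}N')\big\rangle\,du.$$

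## B Proof of Theorem 2

### B.1 Step 1: A Regular Tilt

For a law $\nu$ with mean $a$ and covariance $\Sigma$, put

$$\mathcal D(\nu)=\|a\|^2+\operatorname{tr}\Sigma-r-\log\det\Sigma\ \ge0.$$

Call a law $\mu$ with mean zero and identity covariance **$\kappa$-regular** if $\mathcal D(\nu)\le(2/\kappa)\,\mathrm{KL}(\nu\|\mu)$ for every $\nu$.

If $y=x-1-\log x$, then $|x-1|\le C(\sqrt y+y)$. Applying this to the eigenvalues of $\Sigma$ gives

$$\|a\|^2\le\mathcal D,\qquad\|\Sigma-I\|_*\le C\big(\sqrt{r\mathcal D}+\mathcal D\big). \tag{4}$$

**Lemma 1.** *Let $b\ge1$ and $0<\kappa\le1/2$. Let $\mu_0$ have density at most $e^{rb}$ and be supported in the centered ball of radius $2e^b$. There is a probability measure $\mu\le e^{C\kappa rb}\mu_0$ which, after centering and whitening, is $\kappa$-regular.*

*Proof.* Consider

$$J(\nu)=\mathrm{KL}(\nu\|\mu_0)+\tfrac\kappa2\log\det\mathrm{Cov}(\nu).$$

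The density bound and the Gaussian maximum-entropy inequality give

$$\tfrac12\log\det\mathrm{Cov}(\nu)\ge-\mathrm{KL}(\nu\|\mu_0)-Crb.$$

Also $J(\mu_0)\le C\kappa rb$. Hence $J(\nu)\le J(\mu_0)$ forces $\mathrm{KL}(\nu\|\mu_0)\le C\kappa rb$. The laws satisfying this last bound form a weakly compact set. On it the determinant is bounded below, so $J$ is lower semicontinuous. A minimizer $\mu$ therefore exists.

Change coordinates so that $\mu$ is centered and isotropic. This changes $J$ by a constant. In these coordinates,

$$\tilde J(\nu):=\mathrm{KL}(\nu\|\mu_0)+\tfrac\kappa2\big(\mathbb E_\nu\|x\|^2-r\big)=J(\nu)+\tfrac\kappa2\mathcal D(\nu).$$

Since $\mathcal D\ge0=\mathcal D(\mu)$, the law $\mu$ also minimizes $\tilde J$. The Gibbs principle gives

$$\mu=Z^{-1}e^{-\kappa\|x\|^2/2}\mu_0,\qquad\tilde J(\nu)=\tilde J(\mu)+\mathrm{KL}(\nu\|\mu).$$

Because $J(\nu)\ge J(\mu)=\tilde J(\mu)$, we obtain $\frac\kappa2\mathcal D(\nu)\le\mathrm{KL}(\nu\|\mu)$. Finally, $\log(1/Z)=\mathrm{KL}(\mu\|\mu_0)+\kappa r/2\le C\kappa rb$. ∎

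### B.2 Step 2: A Central Limit Theorem That Survives Conditioning

**Lemma 2.** *Let $U_1,\dots,U_n$ be independent bounded vectors with $\kappa$-regular laws, where $\kappa\le1$. Put $W=n^{-1/2}\sum_iU_i$. If an event $\mathcal E$ has probability at least $e^{-E}$, with $E\le\kappa r$, then the 1-Wasserstein distance satisfies*

$$\mathsf W_1\big(\mathrm{Law}(W\mid\mathcal E),\,\mathcal N(0,I_r)\big)\le C\big(\sqrt{E/\kappa}+\sqrt r\,(n\kappa)^{-1/4}\big).$$

*Proof.* All expectations are conditional on $\mathcal E$.

*Removing the drift.* Let $e_i$ be the expected relative entropy of the law of $U_i$ given $U_{<i}$, with respect to its original law. The chain rule gives $\sum_ie_i\le E$.

Put $m_i=\mathbb E[U_i\mid U_{<i}]$ and $\tilde U_i=U_i-m_i$. Regularity and (4) give $\mathbb E\|m_i\|^2\le2e_i/\kappa$ and $\mathbb E\|U_i\|^2\le Cr$. Replacing every $U_i$ by $\tilde U_i$ therefore moves $W$ by at most $\sqrt{2E/\kappa}$ in mean.

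*Interpolation.* Let $f$ be smooth and Lipschitz, with $\|\nabla^2f\|_{\rm op}\le1/\eta$. Fix $i$, condition on $U_{<i}$, and define, for $\lambda\in[0,1]$,

$$h(y)=f\Big(n^{-1/2}\Big(\sum_{j<i}\tilde U_j+y\Big)\Big),\qquad Y=\lambda\tilde U_i+\sqrt v\,N,\qquad v=n-i+2-\lambda^2.$$

After averaging over $U_{<i}$, the $n$ paths $\lambda\mapsto\mathbb Eh(Y)$ join end to end. They run from $\mathbb Ef(\sqrt{1+1/n}\,G)$ to $\mathbb Ef(n^{-1/2}(\sum_j\tilde U_j+N))$. Gaussian integration by parts gives

$$\frac{d}{d\lambda}\mathbb Eh(Y)=\mathbb E\langle\tilde U_i,\nabla h(Y)\rangle-\lambda\,\mathbb E\operatorname{tr}\nabla^2h(Y).$$

Let $a(Y)$ and $\Sigma(Y)$ be the mean and covariance of $\tilde U_i$ given $Y$. Differentiating Bayes' formula shows that $\nabla a=(\lambda/v)\Sigma$. Replace $\tilde U_i$ by $a(Y)$ in the first term above, and apply (F4) conditionally on $\tilde U_i$. That term equals

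$$\mathbb E\big\langle\mathbb E[a(Y)\mid\tilde U_i],\,\mathbb E[\nabla h(Y)\mid\tilde U_i]\big\rangle+\lambda\int_0^1\mathbb E\operatorname{tr}\big[\Sigma(Y)\nabla^2h(Y_u)\big]\,du,$$

where each $Y_u$ has the law of $Y$.

Since $\mathbb Ea(Y)=0$, we may subtract the constant $\mathbb E\nabla h(\sqrt vN)$ from the second factor of the inner product. Using $\|\nabla^2h\|_{\rm op}\le1/(n\eta)$, we obtain

$$\Big|\frac{d}{d\lambda}\mathbb Eh(Y)\Big|\le\frac1{n\eta}\Big(\sqrt{\mathbb E\|a(Y)\|^2\;\mathbb E\|\tilde U_i\|^2}+\mathbb E\|\Sigma(Y)-I\|_*\Big). \tag{5}$$

*Using regularity.* Now average over $U_{<i}$. The Gaussian channel bound gives $I(U_i;Y\mid U_{<i})\le Cr/v$. So the law of $U_i$ given $(U_{<i},Y)$ has expected relative entropy at most $e_i+Cr/v$. By regularity, its expected value of $\mathcal D$ is at most $C\Delta_i$, where

$$\Delta_i=\frac1\kappa\Big(e_i+\frac r{n-i+1}\Big).$$

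By (4), together with $\mathbb E\|U_i\|^2\le Cr$,

$$\mathbb E\|a(Y)\|^2\le C\Delta_i,\qquad\mathbb E\|\Sigma(Y)-I\|_*\le C\min\big(r,\sqrt{r\Delta_i}+\Delta_i\big)\le C\sqrt{r\Delta_i}.$$

Integrate (5) over $\lambda$ and sum over $i$. Since $E\le r$, the total change is at most

$$\frac C{n\eta}\sum_i\sqrt{r\Delta_i}\le\frac{Cr}{\eta\sqrt{n\kappa}}.$$

Removing the extra noise of variance $1/n$ at the two endpoints costs at most $r/(n\eta)$. The lemma follows from Kantorovich duality and (F3), with $\eta=\sqrt r\,(n\kappa)^{-1/4}$. ∎

### B.3 Step 3: Large Fourier Coefficients Are Clustered

Fix the parameters

$$\kappa=r^{-1/5},\qquad n=2\lceil r^{3/5}\rceil,\qquad\rho=C_0r^{2/5}\sqrt b,$$

where $C_0\ge1$ is a sufficiently large absolute constant.

**Lemma 3.** *Let $\mu$ be $\kappa$-regular with bounded support. Let $e^{-2b}\le\beta\le1$ and $R=32\rho/(\beta^2\sqrt n)$. Suppose that $\xi_1,\dots,\xi_M$ lie in a ball of radius $R$, have pairwise distances at least $\beta R/2$, and satisfy $|\hat\mu(\xi_j)|\ge\beta$. Then $\log M\le96\rho^2/\beta^2$.*

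*Proof.* Let $W=n^{-1/2}\sum_{i\le n}(-1)^iU_i$, with independent $U_i\sim\mu$. Define

$$F(x)=\frac1M\sum_je^{i\sqrt n\langle x,\xi_j\rangle},\qquad\mathcal S=\{x:|F(x)|\ge\beta^n/2\}.$$

Since $n$ is even, $\mathbb EF(W)=M^{-1}\sum_j|\hat\mu(\xi_j)|^n\ge\beta^n$. Hence $\mathbb P(W\in\mathcal S)\ge\beta^n/2\ge e^{-3nb}$.

Reflection preserves regularity, and $3nb\le\kappa r$ for large $r$. Lemma 2 therefore gives $\mathbb E\operatorname{dist}(G,\mathcal S)\le\rho/4$. It follows that

$$\mathbb P(\operatorname{dist}(G,\mathcal S)\le\rho)\ge3/4. \tag{6}$$

We next bound $|F|$ near a typical Gaussian point. Let $\xi_0$ be the center of the ball and put $\zeta_j=\sqrt n(\xi_j-\xi_0)$. Set

$$s^2=\frac\rho{R\sqrt n},\qquad Q=\rho R\sqrt n=\frac{32\rho^2}{\beta^2},\qquad\tilde F(x)=\frac1M\sum_je^{s^2\|\zeta_j\|^2/2}e^{i\langle x,\zeta_j\rangle}.$$

Then $|F(x)|=|\mathbb E\tilde F(x+sN)|$. Shifting the Gaussian and applying Cauchy–Schwarz gives, whenever $\|x-y\|\le\rho$,

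$$|F(x)|^2\le e^{\rho^2/s^2}\,\mathbb E|\tilde F(y+sN)|^2=e^{Q}\,\mathbb E|\tilde F(y+sN)|^2.$$

Expanding the square and using the separation gives

$$\mathbb E|\tilde F(G+sN)|^2\le e^Q\big(M^{-1}+e^{-n\beta^2R^2/8}\big)=e^Q\big(M^{-1}+e^{-4Q}\big).$$

By Markov's inequality and (6), some $y$ lies within $\rho$ of $\mathcal S$ and has $\mathbb E|\tilde F(y+sN)|^2$ at most twice this bound. Therefore

$$\beta^{2n}/4\le2e^{2Q}\big(M^{-1}+e^{-4Q}\big).$$

For large $r$ we have $\beta^{2n}/16\ge e^{-Q}$, because $Q\ge r^{4/5}b$. Thus $\max(M^{-1},e^{-4Q})\ge e^{-3Q}$, which forces $\log M\le3Q$. ∎

### B.4 Step 4: Construction of the Sets

*Regularizing $U$.* The set

$$A_0=\{u:\mathbb P(|\langle u,V\rangle|\le p)\ge\delta/2\}$$

satisfies $\mathbb P(U\in A_0)\ge\delta/2$. Let $\mu_0$ be the law of $U+U'$ given $U\in A_0$, where $U'$ is independent and uniform on $[-r^{-1/2},r^{-1/2}]^r$. Note that $\|U'\|\le1$.

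Lemma 1 gives a law $\mu\le e^{C\kappa rb}\mu_0$. Write a sample from it as $u=m+P^{1/2}\tilde u$, where $\tilde u$ has a $\kappa$-regular law $\tilde\mu$.

For $\mu$-almost every $u$, we have $\mathbb P(|\langle u,V\rangle|\le2p)\ge\delta/2$. Hence

$$B_0=\big\{v:\|v\|\le1,\ \mu\{u:|\langle u,v\rangle|\le2p\}\ge\delta/4\big\}$$

satisfies $\mathbb P(V\in B_0)\ge\delta/4$. Put $\mathcal V=P^{1/2}B_0$. This set lies in a ball of radius $2e^b$.

*Covering $\mathcal V$.* By (F2), there is an absolute constant $c_1\in(0,1)$ such that, with $\beta=c_1\delta$,

$$\frac1\Omega\int_0^\Omega|\hat{\tilde\mu}(\omega y)|\,d\omega>3\beta\qquad\text{for all }y\in\mathcal V\text{ and }0<\Omega\le\frac1{4p}. \tag{7}$$

Take $R$ from Lemma 3 and let $\mathcal R\ge4pR$. Consider an $\mathcal R/2$-separated subset of $\mathcal V$ inside a ball of radius $\mathcal R$, and put $\Omega=R/\mathcal R$.

There is an $\omega\in[\beta\Omega,\Omega]$ for which at least a fraction $\beta$ of these points satisfy $|\hat{\tilde\mu}(\omega y)|\ge\beta$. Otherwise the left side of (7), averaged over the points, would be at most $3\beta$. Lemma 3 applies to the corresponding points $\omega y$. So the separated set has size at most $\exp(C\rho^2/\delta^2)$.

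Thus the part of $\mathcal V$ in any ball of radius $\mathcal R\ge4pR$ is covered by that many balls of half the radius. After at most $Cb$ halvings, $\mathcal V$ is covered by $\exp(Cr^{4/5}b^2/\delta^2)$ balls of radius

$$4pR\le Cp\,r^{1/10}b^{1/2}\delta^{-2}.$$

*Choosing $A$ and $B$.* Partition $B_0$ according to the first ball containing $P^{1/2}v$ and the integer part of $\langle m,v\rangle$. Let $B$ be the most probable class. It has the required probability. Fix $v_0\in B$ and set

$$A'=\{u:|\langle u,v_0\rangle|\le2p,\ \|\tilde u\|^2\le8r/\delta\}.$$

Markov's inequality gives $\mu(A')\ge\delta/8$. On $A'\times B$,

$$|\langle u,v\rangle|\le2p+1+8pR\sqrt{8r/\delta}.$$

Let $A$ be the closed 1-neighborhood of $A'$. This increases the last bound by at most 1, and

$$\mathbb P(U\in A)\ge\tfrac\delta2\,\mu_0(A')\ge\tfrac{\delta^2}{16}e^{-C\kappa rb}.$$

This proves Theorem 2. ∎

## C Proof of Proposition 1

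By Condition 1, we can fix $c'\in[0,c_0)$ with $c'>2c-1$. Put $\varrho=(c-c')/(1-c)\in(0,1)$. Realize the marker and the needle as

$$q=\sqrt c\,G+\sqrt{1-c}\,a,\qquad x_j^*=\sqrt c\,G+\sqrt{1-c}\,a',$$

where $a,a'$ are standard Gaussian vectors independent of $G$. Generate all remaining variables from $q$ and fresh randomness.

Under the true law $\mathbb P$, the vectors $a,a'$ are independent. Let $\mathbb P'$ be the law under which they are $(-\varrho)$-correlated. Then the needle has correlation $c'$ with $q$ under $\mathbb P'$, and nothing else changes. Write $S=S_j(w)-\theta$.

### C.1 Step 1: Weaker Needles Must Score Low

Fix a small $\varepsilon>0$. Let $\mathbb P_0$ be the law under which $x_j^*$ is an independent standard Gaussian, so that the needle is a fresh distractor at a uniform position.

Take a 1-net of the ball $\|w\|\le\Lambda$, of size at most $(3\Lambda)^r$. For a net point $w'$ and an integer $|y|\le3\Lambda$, let $\pi(w',y)$ be the probability that a fresh distractor has $\langle w',\phi\rangle\ge y$. The number of distractors in segment $j$ with this property is a sum of independent indicators with mean $L\pi(w',y)$.

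By Chernoff's inequality and a union bound, the following holds with probability at least $1-e^{-d}$: whenever this mean is at least $e^{3\varepsilon d}$, the count is at least $e^{3\varepsilon d}/2$.

On that event, take $w'$ nearest to $w$ and $y=\lfloor\theta-\varepsilon d\rfloor-1$. Every counted distractor has

$$\langle w,\phi\rangle\ge\theta-\varepsilon d-3\ge\log Z_j(w)-p-\varepsilon d-3.$$

So the count is at most $e^{p+\varepsilon d+3}$, and hence $L\pi(w',y)<e^{3\varepsilon d}$. Since $S\ge-\varepsilon d$ implies $\langle w',\phi\rangle\ge y$, we obtain

$$\mathbb P_0(S\ge-\varepsilon d\mid\text{all variables except needle }j\text{ and its index})\le e^{3\varepsilon d}/L.$$

Under $\mathbb P'$, the variable $\log(d\mathbb P'/d\mathbb P_0)$ is a sum of $d$ i.i.d. subexponential terms with mean $I=-\frac12\log(1-c'^2)$. It exceeds $(I+\varepsilon)d$ with exponentially small probability. Since $c'<c_0$, we have $I<\alpha$. Choosing $\varepsilon<(\alpha-I)/5$ gives

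$$\mathbb P'(S\ge-\varepsilon d)\le e^{(I+4\varepsilon)d}/L+e^{-\Omega(d)}=e^{-\Omega(d)}. \tag{8}$$

### C.2 Step 2: Ties Would Make Them Score High

Write $S=\langle U,V\rangle$, with $U=\sqrt2\,(w,-\theta)$ and $V=(\phi,1)/\sqrt2$, where $\phi$ is evaluated at the needle. Pad both vectors with zeros to dimension $\lceil d^{6/5}\rceil+1$. Under $\mathbb P$, they are independent given $G$.

Suppose that $\mathbb P(|S|\le p)>2\delta$, where $2\delta=d^{-1/100}$. Then $\mathbb P(|S|\le p\mid G)\ge\delta$ on a set of values of $G$ of probability at least $\delta$.

For each such value, apply Theorem 2 with $b=2\log^2d$. It gives sets $A,B$ of conditional probability at least $\exp(-Cd^{0.98}\log^4d)$, on whose product $|S|\le Cd^{0.995}\log d$.

Given $G$, the vector $U$ depends on $a$, the vector $V$ depends on $a'$, and their remaining sources of randomness are independent. So (F1) yields

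$$\mathbb P'(S\ge-\varepsilon d)\ge\delta\exp\Big(-\frac{Cd^{0.98}\log^4d}{1-\varrho}\Big)=e^{-o(d)}.$$

This contradicts (8). All estimates are uniform in $\phi,w,\theta$. ∎

## D Proof of Theorem 1

### D.1 Simulation by a Priority Tree

*The ideal run.* For $\mathcal J\subseteq[k]$, let $\mathcal C(\mathcal J)$ be the context in which only the needles in $\mathcal J$ have been inserted. Start with $\mathcal J_0=\emptyset$.

In layer $t$, each head computes its query $w$ from $q$ and the earlier ideal outputs. Its *winner* is the index $j\notin\mathcal J_{t-1}$ maximizing $S_j(w)$, with ties broken by index. The head outputs (2) on the context $\mathcal C(\mathcal J_{t-1}\cup\{j\})$. We obtain $\mathcal J_t$ by adding the winners of all $H$ heads. Once $\mathcal J_{t-1}=[k]$, the heads use the true context.

Fix every random variable except $z$, including the output noise. Given the earlier winners and their bits, each head orders the literals $(j,\sigma)$ with $j\notin\mathcal J_{t-1}$ by the score that needle $j$ would have with bit $\sigma$. Place the other literals last. The winner and its bit are the answer to this priority query, and they determine the head's output.

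The ideal prediction is therefore $f(z)$, for a random $f\in\mathcal F_{T,H}$ independent of $z$.

*Bad events.* Consider a head in layer $t$ of the ideal run. Abbreviate $S_j=S_j(w)$ and $Z_j=Z_j(w)$. Call an index $j\notin\mathcal J_{t-1}$ *bad* if one of the following holds.

1. The distractor at $(j,\ell_j)$ has score at least $\log Z_j-p$.
2. The index $j$ is the winner, and another index $j'\notin\mathcal J_{t-1}$ has $S_{j'}\ge\max(S_j,\log Z_j)-p$.

To bound these events, repeat the ideal run with the same noise, but with $j$ barred from ever winning. This run does not depend on $(x_j^*,z_j,\ell_j)$. On the event $j\notin\mathcal J_{t-1}$, it produces the same $w$ and the same $\mathcal J_{t-1}$.

At most $e^p$ distractors in segment $j$ have score at least $\log Z_j-p$. So event 1 has probability at most $e^p/L$.

For event 2, use the barred run to define

$$\theta=\max\Big(\log Z_j-p,\ \max_{j'\notin\mathcal J_{t-1}\cup\{j\}}S_{j'}\Big).$$

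Event 2 implies $|S_j-\theta|\le p$. By Proposition 1, it has probability at most $d^{-1/100}$.

*Coupling.* Suppose no index is bad. Let $j$ be the winner, and let $Z$ be the denominator of (2) in the ideal context. Then $Z\ge\max(e^{S_j},Z_j/2)$, and $Z\ge Z_{j'}$ for every $j'\notin\mathcal J_{t-1}\cup\{j\}$.

The true context is obtained from the ideal one by deleting at most $k$ distractors and inserting at most $k$ needles. Each of these tokens has exponentiated score at most $2e^{-p}Z$. So, for the same query, the two noiseless outputs differ by at most $Cke^{-p}$.

After the Gaussian noise is added, their laws are within $Cke^{-p}/\tau\le Cke^{-d^{1/4}}$ in total variation. Couple the true and ideal runs maximally, one head at a time. The probability that they ever differ is at most

$$kTH\big(d^{-1/100}+e^p/L+Ce^{-d^{1/4}}\big)\le2kTH\,d^{-1/100}.$$

This proves (A). Clipping predictions to $[-1,1]$ cannot increase the risk, so the lower bound in (3) follows.

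### D.2 Implementing a Priority Tree

Put $\varepsilon=(c-c_0)/3$. Gaussian concentration and the spherical cap bound $\mathbb P(\langle\hat q,\hat x\rangle\ge u)\le(1-u^2)^{(d-1)/2}$ give the following, outside an event of probability $e^{-\Omega(d^{1/3})}$. Every needle has cosine within $d^{-1/3}$ of $c$, and every distractor has cosine at most $c_0+\varepsilon$.

Let $\mathbf e_{j,s}$ denote the standard basis vectors of $\mathbb R^{2k}$. Encode a priority query by a vector $\pi$ whose entries are a permutation of $1/(2k),2/(2k),\dots,1$, with earlier literals receiving larger entries. Use

$$\phi=(\hat x,\mathbf e_{j,s})/\sqrt2,\qquad w=\sqrt2\,d^2(\hat q,\varepsilon\pi),\qquad\chi=\mathbf e_{j,s}.$$

The needle carrying the first true literal beats every other token by at least $d^2(\varepsilon/(2k)-2d^{-1/3})$, which is much larger than $\log(kL)$. The largest output coordinate therefore identifies that literal, except with exponentially small probability.

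Hence every $f\in\mathcal F_{T,H}$ can be implemented with failure probability $e^{-\Omega(d^{1/3})}$. This proves (B). ∎

## E Proofs of the Consequences

### E.1 Proof of Corollary 1

Part (A) follows from (3) and Section 3.2.

For (B), $k$ queries can read all the bits. Conversely, answer each query by the first literal that is not already false, and fix its variable accordingly. With fewer than $k$ queries, the answers are constant on a subcube of positive dimension, where parity is not constant.

For the exact value, we may assume that no path of the tree repeats a variable. Parity has conditional mean zero on every leaf of depth less than $k$, and is determined on every leaf of depth $k$. Let $N(k,T)$ be the largest number of depth-$k$ leaves in a tree of rank at most $T$. Then $N(k,0)=0$ for $k\ge1$, and $N(1,T)=2$ for $T\ge1$. Moreover,

$$N(k,T)=N(k-1,T)+N(k-1,T-1).$$

Thus $N(k,T)=2\sum_{i<T}\binom{k-1}i$. The limiting risk is $1-2^{-k}N(k,T)$, as claimed.

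For (C), write $z=(a,b)$ with $a,b\in\{\pm1\}^{k/2}$. Let $g=b_i$, where $i$ is the first index with $a_i=1$, or $i=k/2$ if there is none. Two successive queries compute $g$.

Now take $H<k/2$ simultaneous queries. For each in turn, find its first $b$-literal that is not already false, and make it true. This fixes at most $H$ bits of $b$. Whatever $a$ is, the answers do not depend on the remaining bits of $b$. Choosing $a$ to point at one of them shows that $g\notin\mathcal F_{1,H}$. ∎

### E.2 Proof of Proposition 2

Use the values $\chi=s\,\mathbf e_j\in\mathbb R^k$. The signs of the output reveal $z$ whenever every needle's weight is much larger than both $\tau$ and the total weight of the distractors. Let $K$ be a large constant depending on $c$ and on the growth of $L$.

*(A)* Use the score $K\sqrt d\,\langle\hat q,\hat x\rangle$. The needle scores differ by $O_{\mathbb P}(1)$, and the weight of the distractors vanishes.

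*(B)* Use $Kd\,\langle\hat q,\hat x\rangle$. The needle scores differ by $O_{\mathbb P}(\sqrt d)$, and the distractors have weight $e^{-\Omega(d)}$.

*(C)* Use $-Kd(\langle\hat q,\hat x\rangle-c)^2$, which needs $d^2+d$ features once the constant is dropped. The needle scores are $O_{\mathbb P}(1)$, and the distractors have weight $e^{-\Omega(d)}$.

*(D)* Draw $r=\lfloor d^{6/5}\rfloor$ independent standard Gaussian vectors $G_i$, and use the score

$$-d^2\sum_{i\le r}\mathbf 1\{\langle G_i,\hat q\rangle>u\}\,\mathbf 1\{\langle G_i,\hat x\rangle<-u\},\qquad u^2=(1-c_0)(1/5-\varepsilon)\log d.$$

At cosine $\varsigma\in(-1,1)$, a summand equals one with probability $\exp(-(1+o(1))u^2/(1-\varsigma))$, and this probability decreases with $\varsigma$.

A distractor of cosine at most $c_0+o(1)$ therefore has score zero with probability at most $\exp(-d^{1+\varepsilon/2})$. So, with high probability, all distractors score at most $-d^2$. Since $(1-c_0)/(1-c)>6$, taking $\varepsilon$ small ensures that all needles score exactly zero with high probability. Averaging over the $G_i$ gives a fixed choice that works. ∎
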